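\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cYend}{\cY_{\mathrm{end}}}
\newcommand{\pos}{\mathfrak{p}}
\newcommand{\Delsafe}{\Delta_{\mathrm{safe}}}
\newcommand{\Delhatsafe}{\widehat{\Delta}_{\mathrm{safe}}}
\newcommand{\Hsafe}{H_{\mathrm{safe}}}
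\newcommand{\Hopt}{H_{\mathrm{opt}}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\shat}{\widehat{s}}
\newcommand{\slow}{\underline{s}}
\newcommand{\Dhat}{\widehat{D}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\beside}{\textnormal{\textsc{Beside}}}
\newcommand{\rage}{\textnormal{\textsc{Rage}}^{\epsilon}}
\newcommand{\meas}{\textnormal{\textsc{Measure}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof for Active Learning with Safety Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilleri, Wagenmaker, Morgenstern, Jain and Jamieson proved an instance-dependent bound on the number of samples their algorithm \beside{} needs to find the best safe arm of a linear bandit. We give a short, self-contained proof of this theorem. It rests on one invariant: the weight that a design assigns to an arm stays within a constant factor of the weight computed from the true gaps. The upper half of the invariant gives accuracy and the lower half gives the sample complexity. We also show that a single elimination loop attains the same bound with one logarithmic factor fewer, by an argument that needs no gap estimates.
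\end{abstract}

\section{Introduction}

A learner that must recommend a decision subject to unknown constraints has two ways to dismiss a candidate. It can show that the candidate violates a constraint, or that a candidate already known to be safe is better. For example, a laboratory screening compounds need not settle the toxicity of one that is clearly less effective than a safe alternative. An efficient learner should pay only for the cheaper of the two arguments, without knowing in advance which one that is.

\citet{camilleri2022} obtained a guarantee of this kind for linear bandits. Their algorithm, \beside{}, solves experimental designs weighted by estimated gaps, so the errors of one round feed into the design of the next. Their analysis of this feedback (Appendices C and D of the arXiv version) takes fourteen lemmas and a system of inequalities in thirteen constants, which is solved numerically.

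In this work we prove the same theorem in five short lemmas, concentration included. We keep their plan of one induction for each loop of the algorithm. Three observations remove most of the rest.
\begin{itemize}[leftmargin=*]
\item \textbf{Track the weight itself.} The weight of an arm is a Lipschitz function of its estimated gaps, so we can run the induction on this one number. A two-sided bound on it replaces the coupled bounds on safety and optimality gaps, their sign cases, and the system of constants.
\item \textbf{Certify only unbeaten arms.} If no certified arm beats a safe arm, then the true weight of that arm is its safety margin plus the current tolerance. One inequality then handles both the intermediate safe sets and the final candidate set.
\item \textbf{Charge each design directly.} A single triangle inequality compares each reward design with the term in the theorem. The inner loop needs no complexity bound of its own.
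\end{itemize}
The full proof is in Appendices~\ref{sec:rips}--\ref{sec:proof}. Appendix~\ref{sec:elimproof} gives a still shorter route to the bound for a reader willing to change the algorithm.

\subsection{Linear Bandits with Safety Constraints}

The finite sets $\cX,\cZ\subset\R^d$ and the threshold $\gamma\in\R$ are known. The parameters $\theta_*,\mu_{*,1},\dots,\mu_{*,m}\in\R^d$ are unknown. All of these vectors have Euclidean norm at most $1$. When the learner samples $x\in\cX$, it sees the inner product of $x$ with each of the $m+1$ parameters, plus independent, mean-zero, $1$-subGaussian noise.

The \emph{value}, \emph{safety gaps} and \emph{margin} of an arm $z\in\cZ$ are
\[
v(z):=\theta_*^\top z,\qquad \Delsafe^i(z):=\gamma-\mu_{*,i}^\top z,\qquad s(z):=\min_{i\in[m]}\Delsafe^i(z).
\]
An arm is \emph{safe} if $s(z)\ge0$, and $z_*$ is a safe arm of largest value. As is implicit in \cite{camilleri2022}, a safe arm exists and $\cZ\subseteq\operatorname{span}\cX$. The \emph{$t$-safe optimality gap} is
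\[
\Delta^t(z):=\max\{v(y)-v(z)\ :\ y\in\cZ,\ s(y)\ge t\},\qquad \max\emptyset:=-\infty .
\]

\begin{definition}[$(\epsilon,\delta)$-PAC Learner]
Let $\epsilon>0$ and $\delta\in(0,1)$. We call a learner $(\epsilon,\delta)$-PAC when, on every instance and with probability at least $1-\delta$, its output $\zhat$ satisfies $v(\zhat)\ge v(z_*)-\epsilon$ and $s(\zhat)\ge-\epsilon$.
\end{definition}

Any two values differ by at most $2$, as do any two margins. We therefore assume $\epsilon\le2$ and $|\cZ|\ge2$, since otherwise any arm may be returned without sampling.

\paragraph{Mathematical Notation.}
Write $\pos(x):=\max\{x,0\}$. For $\lambda$ in the probability simplex $\triangle_\cX$, let $A(\lambda):=\sum_x\lambda_xxx^\top$. The inverse $A(\lambda)^{-1}$ is taken on the range of $A(\lambda)$. We set $\|a\|_\lambda^2:=a^\top A(\lambda)^{-1}a$ on that range and $\|a\|_\lambda:=\infty$ off it. This is lower semicontinuous in $\lambda$, so the minima over $\triangle_\cX$ below are attained. Inequalities between functions of an arm hold pointwise. The tolerances are
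\[
\epsilon_\ell:=20\cdot2^{-\ell},\qquad L:=\lceil\log_2(20/\epsilon)\rceil\ge4,\qquad\text{so that}\quad \epsilon/2<\epsilon_L\le\epsilon<\epsilon_{L-1}.
\]
For $a\in\R^m$ let $\Phi(a):=\min_i|a_i|+\max_i\pos(-a_i)$, and put $\phi(z):=\Phi(\Delsafe^1(z),\dots,\Delsafe^m(z))$. Each summand of $\Phi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, so $\Phi$ is $2$-Lipschitz. Moreover,
\begin{equation}\label{eq:phi}
\phi=s\ \text{ on safe arms},\qquad \phi\le2|s|\ \text{ on all arms}.
\end{equation}

\section{Safe Best-Arm Identification in Linear Bandits}

\subsection{Algorithm Definition}\label{sec:alg}

We express all sampling through one routine. A call to $\meas_\mu$ estimates the $q=m$ constraint vectors, and a call to $\meas_\theta$ estimates the $q=1$ reward vector. The input is a list of at most $|\cZ|$ \emph{requests} $(a,\eta)$, each a direction $a\in\operatorname{span}\cX$ with a tolerance $\eta>0$. The routine computes
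\[
\rho:=\min_{\lambda\in\triangle_\cX}\max_{(a,\eta)}\frac{\|a\|_\lambda^2}{\eta^2},\qquad \Lambda_q:=\log\frac{4qL^2|\cZ|}{\delta},
\]
and a minimizer $\lambda$, with $\rho=0$ for an empty list. If $\rho>1$, it draws $n=\lceil\rho\Lambda_q\rceil$ independent samples from $\lambda$ and sets $b(a):=\|a\|_\lambda\sqrt{\Lambda_q/n}$. If $\rho\le1$, it draws nothing and sets $b(a):=\|a\|_\lambda$. In both cases the width $b$ obeys the triangle inequality, and $b(a)\le\eta$ for every request. The routine returns $b$ and the estimates defined in Appendix~\ref{sec:rips}. With high probability these err by at most $6b(a)$ in each requested direction.

\begin{algorithm}[ht]
\caption{\beside{} \cite{camilleri2022}}\label{alg:beside}
\begin{algorithmic}[1]
\State $\cY_0\gets\emptyset$, \quad $W_0\gets\Phi(\gamma,\dots,\gamma)+\epsilon_0$
\For{$\ell=1,\dots,L$}
\State $(\muhat_1,\dots,\muhat_m,b)\gets\meas_\mu\big((z,\,W_{\ell-1}(z)/100)_{z\in\cZ}\big)$
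\State $\Delhatsafe^{i,\ell}(z)\gets\gamma-\muhat_i^\top z+b(z)$, \quad $\shat_\ell\gets\min_i\Delhatsafe^{i,\ell}$, \quad $u_\ell\gets\pos(-\shat_\ell)$
\State $\slow_\ell\gets\shat_\ell-0.08\,W_{\ell-1}$, \quad $\cY_\ell\gets\cY_{\ell-1}\cup\{z:\slow_\ell(z)\ge0\}$
\State $\Dhat_\ell\gets\rage(\cZ,\cY_\ell,u_\ell,\ell)$
\State $W_\ell\gets\Phi(\Delhatsafe^{1,\ell},\dots,\Delhatsafe^{m,\ell})+\Dhat_\ell+\epsilon_\ell$
\EndFor
\State $\cYend\gets\{z:\slow_L(z)\ge-\epsilon/2\}$
\State \Return a minimizer $\zhat\in\cYend$ of $\rage(\cYend,\cYend,u_L,L)$ \ (any arm if $\cYend=\emptyset$)
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\rage(\cZ',\cY,u,\ell)$ \cite{camilleri2022}, for $\cY\subseteq\cZ'\subseteq\cZ$ and $u\ge0$}\label{alg:rage}
\begin{algorithmic}[1]
\State \textbf{if} $\cY=\emptyset$ \textbf{then return} the zero function
\State Choose any $\yhat_0\in\cY$, \quad $E_0\gets0$, \quad $w_0\gets u+\epsilon_0$
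\For{$k=1,\dots,\ell$}
\State $(\thetahat,b)\gets\meas_\theta\big((z-\yhat_{k-1},\,w_{k-1}(z)/2000)_{z\in\cZ'}\big)$
\State $\yhat_k\gets\argmax_{y\in\cY}\ \thetahat^\top(y-\yhat_{k-1})-8\,b(y-\yhat_{k-1})$\label{line:leader}
\State $E_k(z)\gets\pos\big(\thetahat^\top(\yhat_k-z)+b(\yhat_k-z)\big)$, \quad $w_k\gets u+E_k+\epsilon_k$
\EndFor
\State \Return $E_\ell$
\end{algorithmic}
\end{algorithm}

Each round of Algorithm~\ref{alg:beside} first measures the constraints, with a tolerance proportional to the current weight of each arm. This yields an estimated violation $u_\ell$, a lower confidence bound $\slow_\ell$ on the margin, and a set $\cY_\ell$ of certified arms. Algorithm~\ref{alg:rage} then estimates how far each arm falls below the best certified one. An arm receives a large weight, and hence little attention, if it appears very safe, very unsafe or very poor.

\begin{remark}[Relation to the Printed Algorithm]\label{rem:printed}
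The safety design in \cite{camilleri2022} asks for width $(c_\ell(z)+2\epsilon_\ell)/100$, which is our $W_{\ell-1}(z)/100$. The test for $\cY_\ell$ is the one in its Appendix D. The printed pseudocode cannot be run literally, and we settle its details as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Signs.} $\rage$ is printed for minimization, and the violation passed to it has the wrong sign. We use the signs that the original proof of the theorem uses.
\item \emph{Constants.} We set the generic constants of $\rage$ to $c_a=c_c=1/2000$ and $c_f=1/10$. We fix the threshold for $\cYend$, which Algorithm 1 there gives up to constants. We split $\delta$ evenly over the calls, and do not round batch sizes to powers of two.
\item \emph{Boundary cases.} We say what happens when no arm is certified. We start the safety estimates at $\gamma$ instead of $0$, so that $\gamma$ may be arbitrary. For $|\gamma|\le1$ our proof covers either start.
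\item \emph{Estimator.} We fit only the requested directions, and use a clipped mean that needs no minimum batch size. The proof also covers Catoni's estimator (Remark~\ref{rem:catoni}).
\end{itemize}
\end{remark}

\subsection{Main Result}

The two denominators in Theorem 1 of \cite{camilleri2022} are
\[
f_t:=\phi+\pos(\Delta^t)+t,\qquad g_t:=\pos(-s)+\pos(\Delta^t)+t,
\]
where $\pos(-s)=\max_j\pos(-\Delsafe^j)$. Its safety and optimality terms are
\[
\Hsafe:=\sup_{t\ge\epsilon}\ \min_{\lambda\in\triangle_\cX}\max_{z\in\cZ}\frac{\|z\|_\lambda^2}{f_t(z)^2},\qquad
\Hopt:=\sup_{t\ge\epsilon}\ \min_{\lambda\in\triangle_\cX}\max_{z\in\cZ}\frac{\|z-z_*\|_\lambda^2}{g_t(z)^2}.
\]

\begin{theorem}[Theorem 1 of \cite{camilleri2022}]\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:beside} outputs an arm with $v(\zhat)\ge v(z_*)-\epsilon$ and $\min_i\Delsafe^i(\zhat)\ge-\epsilon$, and uses at most
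\begin{equation}\label{eq:bound}
C\cdot\Hsafe\log\frac{m|\cZ|}{\delta}+C\cdot\Hopt\log\frac{|\cZ|}{\delta}
\end{equation}
samples. Here $C=O(L^2\log L)=\mathrm{poly}\log(1/\epsilon)$, with an absolute implied constant. In particular, \beside{} is $(\epsilon,\delta)$-PAC.
\end{theorem}

The original statement allows a further additive term $C_0$. That term pays for the minimum batch size, so it does not arise here.

\subsection{The Role of the Weights}

\beside{} never discards an arm, so it must keep re-estimating every gap to within a constant factor. This is the reason for both inductions in the proof. If arms may be discarded, then the weights, the inner loop and the final call can all be dropped.

\begin{algorithm}[ht]
\caption{Single-loop elimination (return any arm if $\cA$ becomes empty)}\label{alg:elim}
\begin{algorithmic}[1]
\State $\cA\gets\cZ$; \quad $\cS\gets\cZ$ if $\gamma\ge1$, and $\cS\gets\emptyset$ otherwise
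\For{$t=\epsilon_1,\dots,\epsilon_L$}
\State Get $(\muhat_i)_i$ from $\meas_\mu\big((z,t/12)_{z\in\cA\setminus\cS}\big)$, and let $\shat(z)\gets\min_i(\gamma-\muhat_i^\top z)$
\State For $z\in\cA\setminus\cS$: add $z$ to $\cS$ if $\shat(z)\ge t/2$, and remove $z$ from $\cA$ if $\shat(z)<-t/2$\label{line:test}
\State Choose any $y_0\in\cA$, and get $\thetahat$ from $\meas_\theta\big((z-y_0,t/24)_{z\in\cA}\big)$
\State $\cA\gets\{z\in\cA:\thetahat^\top(y-z)\le t/2\text{ for all }y\in\cA\cap\cS\}$
\EndFor
\State \Return $\zhat\in\argmax_{z\in\cA}\thetahat^\top z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:elim}
Algorithm~\ref{alg:elim} satisfies the conclusion of Theorem~\ref{thm:main} with $C=O(L\log L)$.
\end{theorem}

\section{Related works}

\paragraph{Constrained Bandits.}
Theorem~\ref{thm:main}, its complexity terms and Algorithms~\ref{alg:beside} and~\ref{alg:rage} are due to \citet{camilleri2022}, and theirs is the only earlier proof we know. We take from it the comparison with the best certified arm, and the fact that an arm of large margin is either certified or beaten. Their Appendix F also describes an elimination algorithm with nested loops, which is used in experiments but not analyzed. Algorithm~\ref{alg:elim} is a flattened form of it. \citet{lindner2022} analyze similar rules for certifying and discarding arms when the rewards are known, and \citet{katz2019} treat feasible arms in unstructured bandits.

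Other work seeks different guarantees. It requires safety during exploration \cite{wang2022,shang2023}, fixes the budget \cite{bian2025}, or aims at optimality as $\delta\to0$ \cite{lardy2025,das2026}.

\paragraph{Best-Arm Identification in Linear Bandits.}
Elimination with a design on differences of arms goes back to \citet{soare2014} and \citet{fiez2019}. The triangle inequality through $z_*$ in Lemma~\ref{lem:cost} is a weighted form of a step in their analyses. Designs weighted by estimated gaps appear in \cite{katz2020,katz2021}. Lemma~\ref{lem:rage} condenses the induction in Appendix C of \cite{camilleri2022}, which is credited there to \cite{jamieson2022}. That appendix assumes a small estimated violation on all of $\cY$. We use a weaker hypothesis and verify it for every call.

\paragraph{Robust Mean Estimation.}
Our estimator is the \textsf{RIPS} procedure of \citet{camilleri2021}, with a truncated mean in the spirit of \cite{bubeck2013}. We analyze it by the exponential moment method of \citet{catoni2012}. This part is standard and is included for completeness.

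\section{Conclusion}

The guarantee for \beside{} follows once its weights are compared with their true counterparts. Two matters lie outside this argument.

\paragraph{Instance Optimality.}
We do not address whether \eqref{eq:bound} is tight on every instance, a question raised in \cite{camilleri2022}. Nor have we optimized the absolute constants.

\paragraph{Computation.}
We count only samples. Algorithm~\ref{alg:elim} stores its active set explicitly, so the weighted designs may still be preferable when $\cZ$ is accessible only through an optimization oracle.

\newpage
\appendix

\section{Robust Mean Estimation}\label{sec:rips}

Fix a call to $\meas$ and one of the parameters $\vartheta$ that it estimates, and write $\Lambda=\Lambda_q$. If the call draws no samples, it returns $\widehat\vartheta=0$. Otherwise let $o_j$ be the observation of $\vartheta^\top x_j$, and let $\psi$ clip a number to $[-1,1]$. For each requested $a\ne0$ put
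\[
X_j:=a^\top A(\lambda)^{-1}x_j\,o_j,\qquad B:=\|a\|_\lambda\sqrt{n/\Lambda},\qquad M_a:=\frac Bn\sum_{j=1}^n\psi(X_j/B).
\]
The estimate $\widehat\vartheta$ is a vector minimizing $\max_a|a^\top\widehat\vartheta-M_a|/b(a)$.

Algorithm~\ref{alg:beside} makes $L$ calls to $\meas_\mu$ and at most $L(L+3)/2\le L^2$ calls to $\meas_\theta$. Algorithm~\ref{alg:elim} makes at most $L$ of each.

\begin{lemma}[Good Event]\label{lem:good}
Let $\cE$ be the event that, in every call, $|a^\top(\widehat\vartheta-\vartheta)|\le6b(a)$ for every requested $a$ and every estimated $\vartheta$. Then $\mathbb{P}[\cE]\ge1-\delta$.
\end{lemma}
\begin{proof}
If no samples are drawn, Cauchy--Schwarz gives $|a^\top\vartheta|\le\|a\|_\lambda(\vartheta^\top A(\lambda)\vartheta)^{1/2}\le b(a)$. Otherwise, condition on the past. The $X_j$ are independent with $\E X_j=a^\top\vartheta$. Since $\E[o_j^2\mid x_j]\le2$, we also have $\E X_j^2\le2\|a\|_\lambda^2$. The inequality $e^{\pm\psi(x)}\le1\pm x+x^2$ holds for all real $x$, so
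\[
\E\,e^{\pm nM_a/B}\le\Big(1\pm\frac{a^\top\vartheta}{B}+\frac{2\Lambda}{n}\Big)^n\le e^{\pm na^\top\vartheta/B+2\Lambda}.
\]
By Markov's inequality, $|M_a-a^\top\vartheta|\le3\Lambda B/n=3b(a)$ except with probability $2e^{-\Lambda}$. When this holds for all requested $a$, the objective defining $\widehat\vartheta$ is at most $3$ at $\vartheta$. It is then at most $3$ at $\widehat\vartheta$, which gives the bound $6b(a)$. A call thus fails with probability at most $2q|\cZ|e^{-\Lambda}=\delta/(2L^2)$, and there are at most $2L^2$ calls.
\end{proof}

\begin{lemma}[Cost of a Call]\label{lem:cost}
Let $t\ge\epsilon$ and $K>0$.
\begin{enumerate}[label=(\alph*)]
\item A call to $\meas_\mu$ whose requests $(z,\eta)$ all satisfy $f_t(z)\le K\eta$ uses at most $2K^2\Hsafe\Lambda_m$ samples.
\item A call to $\meas_\theta$ whose requests $(z-y,\eta)$ all satisfy $g_t(z)+g_t(y)\le K\eta$ uses at most $2K^2\Hopt\Lambda_1$ samples.
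\end{enumerate}
\end{lemma}
\begin{proof}
A call uses at most $2\rho\Lambda_q$ samples. To bound $\rho$, use the $\lambda$ that attains the minimum at scale $t$ in the definition of $\Hsafe$ or $\Hopt$. In (a) it gives $\|z\|_\lambda\le\sqrt{\Hsafe}\,f_t(z)$. In (b) it gives
\[
\|z-y\|_\lambda\le\|z-z_*\|_\lambda+\|y-z_*\|_\lambda\le\sqrt{\Hopt}\,\big(g_t(z)+g_t(y)\big).\qedhere
\]
\end{proof}

\begin{remark}[Catoni's Estimator]\label{rem:catoni}
Given $n>2\Lambda$ i.i.d.\ variables of variance at most $\sigma^2$, the tuned estimator of \cite{catoni2012} errs by at most $\sqrt{2\sigma^2\Lambda/(n-2\Lambda)}$ with probability at least $1-2e^{-\Lambda}$. If every batch has $n=\lceil\max\{\rho,4\}\Lambda\rceil$ samples, this is at most $\sqrt8\,b(a)\le3b(a)$. Lemma~\ref{lem:good} then holds with this estimator as $M_a$, and Theorem~\ref{thm:main} holds with $O(L^2\Lambda_m)$ extra samples. These account for $C_0$ in \cite{camilleri2022}, apart from a dependence on $\log m$ that also appears in Lemma D.8 there.
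\end{remark}

From here on we assume $\cE$, and all arguments are deterministic.

\section{\texorpdfstring{$\rage$}{Rage}}\label{sec:rage}

For $\cY\subseteq\cZ$ let $D_\cY(z):=\pos(\max_{y\in\cY}v(y)-v(z))$. This lies in $[0,2]$, increases with $\cY$, and vanishes for $\cY=\emptyset$. Within a call $\rage(\cZ',\cY,u,\ell)$ we write $D:=D_\cY$. The true counterpart of the weight $w_k$ is
\[
G_k:=u+D+\epsilon_k .
\]
We say the call is \emph{admissible} if $u\le D+\epsilon_\ell$ on $\cY$.

\begin{lemma}[Inner Weights]\label{lem:rage}
In an admissible call with $\cY\ne\emptyset$, for $0\le k\le\ell$,
\[
|w_k-G_k|=|E_k-D|\le G_k/10\ \text{ on }\cZ',\qquad G_k(\yhat_k)\le4\epsilon_k .
\]
\end{lemma}
\begin{proof}
Admissibility gives $G_k\le2(D+\epsilon_k)$ on $\cY$. Both claims hold for $k=0$, because $D\le2$ and $\epsilon_0=20$.

Let $k\ge1$, and put $r(z):=b(z-\yhat_{k-1})$. By induction and $G_{k-1}\le2G_k$,
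\[
r\le w_{k-1}/2000\le G_k/800 .
\]
The score of $y$ on Line~\ref{line:leader} of Algorithm~\ref{alg:rage} is at most $v(y)-v(\yhat_{k-1})$, and falls short of it by at most $14r(y)$. Comparing the score of $\yhat_k$ with that of a best arm $y_\star$ of $\cY$ gives
\[
D(\yhat_k)\le14\,r(y_\star)\le28\epsilon_k/800 .
\]
Hence $G_k(\yhat_k)\le4\epsilon_k$. Finally, write $\yhat_k-z$ as the difference of two requested directions. Since $\pos$ is $1$-Lipschitz and $\epsilon_k\le G_k(z)$,
\[
|E_k(z)-D(z)|\le D(\yhat_k)+7r(\yhat_k)+7r(z)\le\frac{28+28+7}{800}\,G_k(z)\le\frac{G_k(z)}{10}.\qedhere
\]
\end{proof}

\section{Safe Best-Arm Identification}\label{sec:proof}

\subsection{Estimating the Weights}

Let $D_\ell:=D_{\cY_\ell}$. The true counterpart of the weight $W_\ell$ is
\[
T_\ell:=\phi+D_\ell+\epsilon_\ell .
\]
The sets $\cY_\ell$ increase, so $T_{\ell-1}\le2T_\ell$. Let $e_\ell:=\max_i|\Delhatsafe^{i,\ell}-\Delsafe^i|$. On $\cE$,
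\begin{equation}\label{eq:err}
|\shat_\ell-s|\le e_\ell\le0.07\,W_{\ell-1},\qquad\text{and so}\qquad s-0.15\,W_{\ell-1}\le\slow_\ell\le s .
\end{equation}
In particular, every arm of $\cY_\ell$ is safe.

\begin{lemma}[Outer Weights]\label{lem:weights}
For $0\le\ell\le L$ we have $|W_\ell-T_\ell|\le\frac23T_\ell$. For $\ell\ge1$ we also have $e_\ell\le T_\ell/4$, and the call to $\rage$ in round $\ell$ is admissible.
\end{lemma}
\begin{proof}
The initial safety estimates err by at most $2$, and $\Phi$ is $2$-Lipschitz. Thus $|W_0-T_0|\le4\le\frac23T_0$.

Let $\ell\ge1$. By induction $W_{\ell-1}\le\frac53T_{\ell-1}\le\frac{10}3T_\ell$, so \eqref{eq:err} gives $e_\ell\le T_\ell/4$. On $\cY_\ell$ we have $\phi=s\ge0$, and therefore
\[
\shat_\ell\ge s-\tfrac14(s+D_\ell+\epsilon_\ell)\ge-(D_\ell+\epsilon_\ell).
\]
This is admissibility. On all arms $u_\ell\le\pos(-s)+e_\ell\le\phi+e_\ell$, so Lemma~\ref{lem:rage} gives $|\Dhat_\ell-D_\ell|\le(T_\ell+e_\ell)/10$. (If $\cY_\ell=\emptyset$, the left side is zero.) Using the Lipschitz property again,
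\[
|W_\ell-T_\ell|\le2e_\ell+\tfrac1{10}(T_\ell+e_\ell)\le\tfrac58T_\ell\le\tfrac23T_\ell.\qedhere
\]
\end{proof}

\begin{lemma}[Certification]\label{lem:cert}
We have $z_*\in\cYend$. Moreover, $\pos(\Delta^t)\le D_\ell+t$ whenever $0\le\ell\le L$ and $t\ge\epsilon_\ell$.
\end{lemma}
\begin{proof}
The case $\ell=0$ follows from $\Delta^t\le2$. Let $\ell\ge1$, and let $y$ be a safe arm such that no arm of $\cY_{\ell-1}$ has larger value. Then $T_{\ell-1}(y)=s(y)+2\epsilon_\ell$. By \eqref{eq:err} and $W_{\ell-1}\le\frac53T_{\ell-1}$,
\[
\slow_\ell(y)\ge s(y)-\tfrac14T_{\ell-1}(y)=\tfrac34s(y)-\tfrac12\epsilon_\ell .
\]
Since $\cY_{L-1}$ contains only safe arms, we may take $y=z_*$ and $\ell=L$, which gives $z_*\in\cYend$. The same inequality shows that an arm of margin at least $\epsilon_\ell$ either lies in $\cY_\ell$ or is beaten by an arm of $\cY_{\ell-1}\subseteq\cY_\ell$. Hence $\pos(\Delta^t)\le D_\ell$ for $t\ge\epsilon_\ell$.
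\end{proof}

\subsection{Algorithm Correctness and Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} On $\cYend$, both $s$ and $\shat_L$ are at least $\slow_L\ge-\epsilon/2$. So $s(\zhat)\ge-\epsilon$. Also $u_L\le\epsilon_L$ on $\cYend$, which makes the final call admissible. In that call $E_L(\yhat_L)=0$, so $E_L(\zhat)=0$. Lemma~\ref{lem:rage} now gives $D(\zhat)\le(D(\zhat)+2\epsilon_L)/10$, so $D(\zhat)\le\epsilon$. Since $z_*\in\cYend$, we get $v(z_*)-v(\zhat)\le D(\zhat)\le\epsilon$.

\emph{Safety samples.} Consider the call that uses $W_\ell$, where $0\le\ell<L$, and take $t=\epsilon_\ell\ge\epsilon$. Lemmas~\ref{lem:cert} and~\ref{lem:weights} give
\[
f_t\le T_\ell+t\le2T_\ell\le6W_\ell .
\]
So Lemma~\ref{lem:cost}(a) applies with $K=600$.

\emph{Reward samples.} On unsafe arms, Lemma~\ref{lem:weights} and \eqref{eq:phi} give $|s|\le u_\ell+e_\ell\le u_\ell+\frac14(2|s|+D_\ell+\epsilon_\ell)$. Rearranging, on all arms and for $1\le\ell\le L$,
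\begin{equation}\label{eq:violation}
\pos(-s)\le2(u_\ell+D_\ell+\epsilon_\ell).
\end{equation}
Consider the call to $\rage$ in round $\ell$, or the final call with $\ell=L$. In both cases $D\ge D_\ell$; for the final call this is because $z_*\in\cYend$ and $\cY_L$ contains only safe arms. Consider the step that uses $w_k$, where $0\le k<\ell$, and take $t=\epsilon_k\ge\epsilon$. By \eqref{eq:violation} and Lemma~\ref{lem:cert}, $g_t\le2G_k+D+2t\le4G_k$. Lemma~\ref{lem:rage} then gives
\[
g_t(z)+g_t(\yhat_k)\le4G_k(z)+16\epsilon_k\le20\,G_k(z)\le25\,w_k(z).
\]
So Lemma~\ref{lem:cost}(b) applies with $K=25\cdot2000$.

Summing over the calls gives $O(L\Hsafe\Lambda_m+L^2\Hopt\Lambda_1)$ samples. Since $|\cZ|\ge2$, we have $\Lambda_q=O(\log L)\cdot\log(q|\cZ|/\delta)$, and \eqref{eq:bound} follows.
\end{proof}

\section{Single-Loop Elimination}\label{sec:elimproof}

This appendix uses only Lemmas~\ref{lem:good} and~\ref{lem:cost}.

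\begin{proof}[Proof of Theorem~\ref{thm:elim}]
In the round with tolerance $t$, each estimated margin and each estimated difference of values errs by at most $t/2$. So $\cS$ contains only safe arms, and a safe arm leaves $\cA$ only when an arm of $\cS$ has strictly larger value. As $\cS$ only grows, $\cA$ always contains $z_*$ and every best arm of $\cS$.

After Line~\ref{line:test}, an arm of margin at least $t$ either lies in $\cS$ or was removed earlier. In both cases a best arm of $\cS$ is at least as good. Every arm that survives the round therefore has $\Delta^t\le t$. A survivor outside $\cS$ also has $|s|\le t$. Thus, at the end of the round,
\[
f_t\le4t\ \text{ on }\cA\setminus\cS,\qquad g_t\le3t\ \text{ on }\cA .
\]
These bounds also hold at the start with $t=\epsilon_0=20$, because $\Delta^t\le2$, $s\ge-2$, and $s\le2$ when $\gamma<1$. If another round follows, then $t\ge\epsilon$ and its requests have tolerances $t/24$ and $t/48$. Lemma~\ref{lem:cost} applies to them with $K=96$ and $K=288$. The total is $O(L\Hsafe\Lambda_m+L\Hopt\Lambda_1)$ samples.

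After the last round $\zhat$ and $z_*$ both lie in $\cA$, and $\thetahat^\top(\zhat-z_*)\ge0$. Hence $s(\zhat)\ge-\epsilon_L\ge-\epsilon$ and $v(\zhat)\ge v(z_*)-\epsilon_L/2\ge v(z_*)-\epsilon$.
\end{proof}

\end{document}
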